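# Optimal Posterior Paths via the Probability Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion path sequential Monte Carlo (SMC) estimates scores by carrying weighted particles through the denoising posteriors that a diffusing sample visits. Many dynamics share the same marginals, and each gives the particles a different sequence of posteriors. We ask which sequence is easiest to follow, and answer for every target with a finite second moment. An exact decomposition shows that the probability flow minimises the Kullback–Leibler dissipation among all couplings of the marginals. This holds up to a universal constant once the number of steps is logarithmic, and with the sharp constant in the limit. The minimum is an explicit functional of the target's minimum mean-square error. We then bound the Rényi divergence between posteriors along the flow, without smoothness or log-concavity. In the standard model of SMC with perfect moves, $\tilde O(\sqrt d)$ rounds and $\tilde O(d)$ particle moves suffice in dimension $d$. On smooth targets the Ornstein–Uhlenbeck time-reversal needs $\Omega(d)$ rounds and $\Omega(d^2)$ moves, and no dynamics on a fixed schedule improves on the exponents of the flow.

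## 1 Introduction

Annealed importance sampling and SMC samplers move weighted particles through a sequence of distributions [2, 3]. Their cost depends on how much each distribution differs from the next, so the choice of sequence is a central design problem [4, 5, 6]. The diffusion path SMC sampler (DPSMC) of Young et al. [1] uses an unusual sequence. A sample travels from a Gaussian to the target, and auxiliary particles follow the posterior of the clean variable given that sample. The sequence is therefore random, and the dynamics of the sample determines it.

Young et al. study three dynamics, all of which inject noise, and suggest looking for variants with smoother posteriors. We ask for the optimum: *among all processes with the marginals of the diffusion path, which one moves the posterior least?* Our contributions are as follows.

**(C1)** We decompose the expected divergence between consecutive posteriors exactly, for an arbitrary coupling of the marginals (Theorem 1).

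**(C2)** We optimise jointly over dynamics and schedules. The probability flow is optimal, and for smooth targets it is the only asymptotic optimiser (Theorem 2).

**(C3)** We bound the Rényi divergence along the flow for every target and every step size (Theorem 3). Relative to the Ornstein–Uhlenbeck (OU) time-reversal, this gives a quadratic saving in both rounds and particle moves (Theorem 4).

**(C4)** We quantify the effects of injected noise, discretisation and score error (Propositions 1–3).

**Notation.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The integral of $f$ against $\rho$ is $\rho(f)$. The Rényi divergence of order two is $D_2(\rho'\|\rho)=\log\rho\big((\mathrm d\rho'/\mathrm d\rho)^2\big)\ge \mathrm{KL}(\rho'\|\rho)$. The symbol $\lesssim$ hides universal constants only.

## 2 Technical Background

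Throughout, the target $\pi$ is a probability measure on $\mathbb R^d$ with finite second moment $M_2$, and is not a point mass. Let $Y\sim\pi$ and $\xi\sim\mathcal N(0,\mathbf I)$ be independent.

**Diffusion path.** The marginal $\mu_t$ of [1] is the law of $x=\sqrt{\lambda_t}\,Y+\sigma\sqrt{1-\lambda_t}\,\xi$. Dividing by $\sigma\sqrt{1-\lambda_t}$ gives $a=rY+\xi$, where $r^2=\lambda_t/(\sigma^2(1-\lambda_t))$. Let $p_r$ be the density of $a$. The rescaling leaves the posterior of $Y$ unchanged, and it equals
$$\varrho_{r,a}(\mathrm dy)=\exp\!\big(r\langle a,y\rangle-\tfrac{r^2}2|y|^2-\psi_r(a)\big)\,\pi(\mathrm dy),\tag{1}$$
where $\psi_r$ normalises. Let $m_r(a)$ be its mean and $C_r(a)$ its covariance multiplied by $r^2$. Then, for a constant $c_d$,
$$\nabla\psi_r=rm_r,\qquad \nabla^2\psi_r=C_r,\qquad \log p_r(a)=\psi_r(a)-\tfrac12|a|^2-c_d .\tag{2}$$
We also write $z_r(a)=a-rm_r(a)=-\nabla\log p_r(a)$.

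**Dynamics.** A *schedule* is a sequence $0\le r_0<\dots<r_K=R$. A *dynamics* is any random vector $(A_{r_0},\dots,A_{r_K})$ with $A_{r_k}\sim p_{r_k}$. It need not be Markov. The main examples [1, 9] are, in the time $\theta=\log r$,
$$\mathrm dA=\big[r\,m_r(A)+\kappa\nabla\log p_r(A)\big]\mathrm d\theta+\sqrt{2\kappa}\,\mathrm dW .\tag{3}$$
This is the diffusion path SDE of [1] with $\gamma_t=\kappa\sigma^2\dot\lambda_t/(2\lambda_t)$. The case $\kappa=1$ is the OU time-reversal, which can be realised as the stochastic localisation process $rA_r=r^2Y+\tilde W_{r^2}$ with an independent Brownian motion $\tilde W$ [10]. The case $\kappa=0$ is the *probability flow* [8],
$$\mathrm dA_r/\mathrm dr=m_r(A_r).\tag{4}$$
For $0<u\le v$, let $\Phi_{v\to u}$ denote the map that solves (4) backwards from $v$ to $u$.

**Cost of following the posteriors.** Put $\rho_k=\varrho_{r_k,A_{r_k}}$. With the kernels used in [1], the incremental weight of a particle is proportional to $\mathrm d\rho_k/\mathrm d\rho_{k-1}$. We use the standard model of perfect moves [2, 5, 6]: given the trajectory, round $k$ reweights $N$ fresh independent draws $Y^i_{k-1}\sim\rho_{k-1}$. The SMC estimate of $p_R(A_R)/p_{r_0}(A_{r_0})$, divided by its true value, is
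$$\hat Z=\prod_{k=1}^K\frac1N\sum_{i=1}^N\frac{\mathrm d\rho_k}{\mathrm d\rho_{k-1}}(Y^i_{k-1}).$$
It costs $K$ rounds and $NK$ particle moves. We define the *dissipation*, the *discrepancy* and the *log-variance* by
$$\mathcal D=\mathbb E\sum_k\mathrm{KL}(\rho_{k-1}\|\rho_k),\qquad \mathcal R=\mathbb E\sum_kD_2(\rho_k\|\rho_{k-1}),$$
$$\mathcal V_N=\mathbb E\log\big(1+\mathrm{Var}[\hat Z\mid A]\big)=\mathbb E\sum_k\log\Big(1+\frac{e^{D_2(\rho_k\|\rho_{k-1})}-1}N\Big).\tag{5}$$
For $N=1$, the dissipation is the log-bias $-\mathbb E\log\hat Z$, and $\mathcal V_1=\mathcal R$. We call $e^{-D_2(\rho_k\|\rho_{k-1})}$ the *ESS* of step $k$. It is the large-$N$ limit of the effective sample size divided by $N$.

**MMSE identities.** For $A\sim p_r$, let $I(r)=\mathbb E\,\mathrm{KL}(\varrho_{r,A}\|\pi)$ be the mutual information. Let $\mathcal E(r)=\mathbb E|Y-m_r(rY+\xi)|^2$ be the minimum mean-square error (MMSE). It is positive, non-increasing and $C^1$ on $(0,\infty)$. By [11] and [12, Lemma 1],
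$$I(r)=\int_0^rs\,\mathcal E(s)\,\mathrm ds,\qquad \mathbb E\operatorname{tr}C_r(A)=r^2\mathcal E(r),\qquad \mathbb E\|C_r(A)\|_F^2=-\tfrac12r^3\mathcal E'(r).\tag{6}$$
Comparison with a linear estimator gives $\mathcal E(r)\le d/(r^2+d/\mathcal E(0))$.

Some statements use the smoothness condition of [1]. It is in force only where we say so.

**Assumption 1.** $\pi\propto\exp(-V_\pi)$ and $\nabla V_\pi$ is $L_\pi$-Lipschitz.

By the Cramér–Rao inequality, a density $e^{-U}$ with $\beta$-Lipschitz $\nabla U$ has covariance at least $\mathbf I/\beta$. Assumption 1 therefore gives
$$C_r(a)\succeq\frac{r^2}{r^2+L_\pi}\mathbf I,\qquad \mathcal E(r)\ge\frac d{r^2+L_\pi}.\tag{7}$$

### 2.1 Related Work

**Annealing paths.** Along a given smooth path, the optimal cost on fine schedules is proportional to the squared Fisher–Rao length divided by $K$ [4, 5, 6]. Our performance model and the term *discrepancy* follow Syed et al. [6]. Štefankovič, Vempala and Vigoda [7] obtain non-asymptotic adaptive schedules of square-root length for tempering, by using convexity along a straight line of natural parameters. Our path is curved and random, and we optimise it subject to prescribed marginals.

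**Geometry of posteriors.** The closest work is by Karczewski et al. [13]. They use the exponential family (1) to compute Fisher–Rao geodesics, and observe numerically that flow trajectories resemble them. Theorem 2 gives a variational principle that the flow does satisfy, with the marginals fixed in place of the endpoints. Other criteria are known to select particular dynamics. Kinetic energy selects the flow [18], while sensitivity to drift error selects a noisy Föllmer process [14].

**Bounds without smoothness.** The MMSE curve controls the discretisation error of stochastic samplers [12, 15], and derivatives of the flow velocity can be bounded for general targets [16, 17]. Importance weights require control of the whole posterior, beyond its mean. We know of no earlier optimality theorem for the posterior path, and no earlier bound for general targets that keeps the ESS constant along it with $o(d)$ rounds.

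## 3 Optimal Dynamics

### 3.1 Decomposition of the Dissipation

The unavoidable part of the cost of a step depends only on the MMSE curve. Define
$$F(u,v)=\int_u^v\Big[(v-s)\mathcal E(s)+\frac v2\big(\mathcal E(u)-\mathcal E(s)\big)\Big]\mathrm ds .$$

**Theorem 1.** *Let $0\le u<v$, and let $(A,B)$ be any coupling of $p_u$ and $p_v$. Let $(B_s)_{s\le v}$ be the flow trajectory with $B_v=B$. Then*
$$\mathbb E\,\mathrm{KL}(\varrho_{u,A}\|\varrho_{v,B})=F(u,v)+\frac vu\,\mathbb E\,\mathrm{KL}(\varrho_{u,A}\|\varrho_{u,B_u})+\frac v2\int_u^v\mathbb E\big|m_s(B_s)-m_u(A)\big|^2\mathrm ds,\tag{8}$$
*where the middle term is read as zero if $u=0$.*

Appendix B.1 contains the proof. All three terms are non-negative, so every dynamics pays at least $F$. The second term charges for leaving the flow and vanishes when $A=B_u$. Along the flow, the third term is of order $(v-u)^3$, whereas $F$ is of order $(v-u)^2$.

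### 3.2 Joint Design of Dynamics and Schedule

Let $\mathcal D_K^\ast$ be the infimum of $\mathcal D$ over all schedules from $0$ to $R$ with at most $K$ steps, and over all dynamics. Let $\mathcal D_K^{\rm flow}$ be the infimum over the same schedules for the flow. Define
$$\mathcal L=\int_0^R\sqrt{\mathcal E(r)}\,\mathrm dr,\qquad \Lambda=\int_0^R\sqrt{g(r)}\,\mathrm dr,\qquad g(r)=\mathcal E(r)-\frac r2\mathcal E'(r).$$

**Theorem 2.** *(i) For every target and every $K\ge2$,*
$$\frac{\mathcal L^2}{2K}\le\mathcal D_K^\ast\le\mathcal D_K^{\rm flow}\lesssim\frac{\mathcal L^2}K+2^{-K/2}R^2\mathcal E(0).$$
*(ii) For every target,*
$$\lim_{K\to\infty}K\mathcal D_K^\ast=\lim_{K\to\infty}K\mathcal D_K^{\rm flow}=\tfrac12\Lambda^2 .$$
*(iii) Under Assumption 1, take any sequence of schedules and dynamics with $K\to\infty$ and $K\mathcal D\to\Lambda^2/2$. Then, for each $\epsilon>0$,*
$$\max_{k:\,r_k\ge\epsilon}\mathbb E\big|A_{r_k}-\Phi_{R\to r_k}(A_R)\big|^2\to0 .$$

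The proof is in Appendix B.2. In (i), the exponential term is negligible once $K\gtrsim1+\log(R^2\mathcal E(0)/\mathcal L^2)$. The flow is then optimal up to a universal constant for each individual target. The limit in (ii) is attained, away from $r=0$, by steps with equal increments of $\int\sqrt g$. By contrast, the OU time-reversal has $\mathcal D\ge I(R)$ on every schedule, however fine (Remark B.1).

## 4 Complexity Analysis

We now fix $0<r_0<R$ and put
$$\ell=\log(R/r_0),\qquad J=I(R)-I(r_0).$$
The *geometric schedule* is $r_k=r_0e^{k\ell/K}$.

### 4.1 Discrepancy along the Flow

Small dissipation does not imply a large ESS. A mode of negligible weight that is growing quickly can make $D_2$ large while the KL divergence stays small. The next result controls this effect along the flow, whatever the target.

**Theorem 3.** *Let $0<u<v$ and $\delta=\log(v/u)$. For every target, the flow satisfies*
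$$\mathbb E\,D_2(\varrho_{v,A_v}\|\varrho_{u,A_u})\le\delta\int_u^v\mathbb E\big[2\operatorname{tr}C_s(A_s)+\|C_s(A_s)\|_F^2\big]\frac{\mathrm ds}s+d\,\delta^4 .\tag{9}$$
*Consequently, on the geometric schedule with any number $K\ge1$ of steps,*
$$\mathcal R\le\frac{3\ell I(R)}K+\frac{d\,\ell^4}{K^3}.\tag{10}$$

The proof, in Appendix C.1, writes $D_2$ as a second difference of $\psi$. This involves a point extrapolated beyond the trajectory, whose law is not one of the marginals. Because the backward flow is a contraction, that point is a diffeomorphic image of $A_v$. A change of variables then reduces the problem to two log-determinants, whose first-order terms cancel.

### 4.2 Rounds and Particles

A schedule is *adaptive* if its points are stopping times of the trajectory, in which case $K$ is random. Put
$$K_\ast=1+\sqrt{\ell I(R)}+\ell d^{1/4}.$$

**Theorem 4.** *For every target and every $\varepsilon\in(0,1]$, the following hold.*

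*(i) The flow has an adaptive schedule with ESS at least $1/2$ at every step and $\mathbb EK\le15K_\ast$. On it, $N\ge15K_\ast/\varepsilon^2$ gives $\mathcal V_N\le\varepsilon^2$. On the geometric schedule, $K\ge2K_\ast$ gives $\mathcal R\le K$, and $K\ge4K_\ast^2/\varepsilon^2$ gives $\mathcal V_1\le\varepsilon^2$.*

*(ii) The OU time-reversal has $\mathcal R\ge J$ on every adaptive schedule. ESS at least $1/2$ at every step forces $\mathbb EK\ge J/\log2$, and $\mathcal V_N\le\varepsilon^2$ forces $N\,\mathbb EK\ge J^2/(2\varepsilon^2)$.*

*(iii) Every dynamics on a fixed schedule has $\mathcal R\ge J^2/(dK+2J)$. Hence $\mathcal R\le K$ forces $K\ge J/(4\sqrt d)$, and $\mathcal V_N\le\varepsilon^2$ forces $NK\ge J^2/(32d\varepsilon^2)$.*

We prove this in Appendix C.2. To read off the dependence on dimension, suppose Assumption 1 holds. Start at unit signal-to-noise ratio, $r_0^2=d/\mathcal E(0)$, and stop at any $R^2\ge3L_\pi$. Then $r_0^2\le L_\pi$, and the bounds on $\mathcal E$ in Section 2 give
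$$\tfrac d2\log2\le J\le I(R)\le2d\ell .$$
Theorem 4 then gives the following rates.

| Dynamics | Rounds for $\mathcal R\le K$ (fixed schedule) | Expected rounds for ESS $\ge1/2$ (adaptive) | Particle moves for $\mathcal V_N\le\varepsilon^2$ |
|---|---|---|---|
| OU time-reversal | $\Omega(d)$ | $\Omega(d)$ | $\Omega(d^2/\varepsilon^2)$ |
| Probability flow | $O(\ell\sqrt d)$ | $O(\ell\sqrt d)$ | $O(\ell^2d/\varepsilon^2)$ |
| Any dynamics, fixed schedule | $\Omega(\sqrt d)$ | n/a | $\Omega(d/\varepsilon^2)$ |

### 4.3 Noise, Discretisation and Score Error

**Small noise.** Some noise is useful, because Girsanov's bound on the sampling error of (3) multiplies the squared score error by $(1+\kappa)^2/(4\kappa)$. The saving in rounds does not require $\kappa=0$.

**Proposition 1.** *Let $0\le\kappa\le1$ and $K\ge\ell$. For every target, the dynamics (3) on the geometric schedule satisfies*
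$$\mathcal R\le\frac{3\ell I(R)}K+\frac{d\,\ell^4}{K^3}+d\ell\Big(5\kappa+3\sqrt{\kappa\ell/K}\Big).$$

Appendix D.1 gives the proof. In the setting of the table, $\kappa=d^{-1/2}$ still achieves $\mathcal R\le K$ with $K=O(\ell\sqrt d)$.

**Cost of noise.** The next two results do not assume exact marginals. They apply to the trajectories that an implementation produces from estimated scores.

**Proposition 2.** *Suppose Assumption 1 holds and $A_{r_k}=b_k+s_k\xi_k$, where $b_k$ is determined by the past, $s_k$ is a constant and $\xi_k\sim\mathcal N(0,\mathbf I)$ is independent of the past. Then*
$$\mathbb E\,\mathrm{KL}(\rho_{k-1}\|\rho_k)\ge\frac{d\,s_k^2}2\cdot\frac{r_k^2}{r_k^2+L_\pi}.$$

This is proved in Appendix D.2 and covers all three dynamics of [1]. The stochastic interpolant and annealed Langevin variants add noise of variance $2\gamma/K$ to $x$, with $\gamma$ constant in time. Their last reweighting takes place where $1-\lambda_t\asymp K^{-2}$. For large $K$, that step alone dissipates at least of order $d\gamma K/\sigma^2$, which *grows* under refinement. This is consistent with the terminal instabilities reported in [1].

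**Discretised flow.** The Euler scheme for (4) is DDIM [19]. Let it be driven by arbitrary estimates $\hat m_k$ of the posterior mean:
$$A_{r_{k+1}}=A_{r_k}+(r_{k+1}-r_k)\hat m_k .\tag{11}$$
The corresponding error in $\nabla\log p_{r_k}$ is $\epsilon_k=r_k(\hat m_k-m_{r_k}(A_{r_k}))$. Put $T_k=\operatorname{tr}C_{r_k}(A_{r_k})$ and $z_k=z_{r_k}(A_{r_k})$.

**Proposition 3.** *Take the geometric schedule with $K\ge\ell^2$, and let $\delta=\ell/K$. For every target, every starting point and every sequence of estimates,*
$$\sum_{k=0}^{K-1}\big[\mathrm{KL}(\rho_k\|\rho_{k+1})+\mathrm{KL}(\rho_{k+1}\|\rho_k)\big]\lesssim\delta\big(|z_0|^2+T_0\big)+\delta^2\sum_{k=0}^{K-1}T_k+\delta\sum_{k=0}^{K-1}|\epsilon_k|^2 .$$

The proof is in Appendix D.3. If the scores of $\mu_t$ are $L$-Lipschitz, as under the assumptions of [1], then $T_k\le d(1+\sigma^2L)$. The first two terms are then $O(1/K)$. The third is the integrated squared score error, which enters with a universal constant.

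## 5 Examples

**Gaussian target.** For $\pi=\mathcal N(0,\mathbf I)$, the flow is $A_r=\sqrt{1+r^2}\,\xi$. Its posterior is Gaussian with mean $r\xi/\sqrt{1+r^2}$ and covariance $\mathbf I/(1+r^2)$. The mean Fisher information of this family in $r$ is $d(1+2r^2)/(1+r^2)^2$. This agrees with $g$ computed from $\mathcal E(r)=d/(1+r^2)$. For large $R$, the least dissipation on fine schedules is about $d\log^2R/K$, while the OU time-reversal dissipates at least $d\log R$.

**Gaussian mixtures.** For a mixture of $n$ unit-covariance Gaussians, such as the GMM40 benchmark of [1], conditioning on the component gives $I(R)\le\log n+\frac d2\log(1+R^2)$. The separation of the modes therefore affects the bound on $K_\ast$ only through the logarithmic range $\ell$. Along the flow, reweighting stays cheap for well-separated modes, and the remaining difficulty is the mixing of the moves.

## 6 Discussion

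Dynamics with identical marginals can differ polynomially in how hard their posteriors are to follow. The probability flow is optimal for this purpose, and the MMSE curve determines its cost.

**Limitations and future work.** Theorem 4 assumes perfect moves and exact trajectories, and its adaptive schedule uses the exact ESS. It says nothing about the mixing of local kernels or the initialisation of the particles. Our lower bounds concern the weights and the density estimate, and do not bound the error in the law of the output sample. Proposition 3 allows feedback from the particles to the trajectory, but controls only the KL divergence. A Rényi version with imperfect moves is the natural next step. Transporting the particles between reweightings changes the cost, and is not covered by our lower bounds.

## Organisation of the appendix

Appendix A collects facts about the flow. Appendix B proves Theorems 1 and 2, Appendix C proves Theorems 3 and 4, and Appendix D proves the propositions. For a step from $u$ to $v$, we write $\Delta=v-u$.

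## A Additional Background

**Moments.** Draw $A\sim p_r$ and then $y\sim\varrho_{r,A}$. Then $y\sim\pi$, and $\zeta=A-ry$ is an independent standard Gaussian with conditional mean $z_r(A)$ given $A$. Hence
$$\mathbb E\langle A,m_r(A)\rangle=rM_2,\qquad \mathbb E|m_r(A)|^2=M_2-\mathcal E(r),\qquad \mathbb E|z_r(A)|^2\le d.\tag{12}$$
Jensen's inequality and completing the square give $r\langle a,\mathbb EY\rangle-r^2M_2/2\le\psi_r(a)\le|a|^2/2$, so $\psi_r(A)$ is integrable. By (1) and (2),
$$\mathbb E\psi_r(A)=\tfrac12r^2M_2-I(r),\qquad \mathbb E\log p_r(A)=-I(r)-\tfrac d2-c_d.\tag{13}$$

**Existence of the flow.** Differentiating $\mathbb Ef(rY+\xi)$ for test functions $f$ shows that $\partial_rp_r+\nabla\!\cdot(p_rm_r)=0$. The velocity is square-integrable by (12). The superposition principle [18, Theorem 8.2.1] states that any such narrowly continuous solution is the family of marginals of a process whose paths are absolutely continuous solutions of (4). This process is the flow.

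For $r>0$, the field $m_r$ is smooth and $\nabla m_r=C_r/r\succeq0$. Two solutions therefore cannot move apart as $r$ decreases. One solution exists on all of $(0,v]$, so none blows up backwards. Thus $\Phi_{v\to s}$ is defined on all of $\mathbb R^d$, and is smooth, injective and 1-Lipschitz. Its Jacobian $P_s=\nabla\Phi_{v\to s}(A_v)$ satisfies
$$\partial_sP_s=s^{-1}C_s(A_s)P_s,\qquad P_v=\mathbf I,\qquad\|P_s\|\le1,\qquad p_s(A_s)\det P_s=p_v(A_v).\tag{14}$$
The last identity is the change of variables formula.

**Motion of the mean.** Along the flow, put $\Gamma(u,s)=\mathbb E|m_u(A_u)-m_s(A_s)|^2$. With $\zeta=A_s-sy$, the derivative in $s$ of the exponent in (1) is $s^{-1}(\langle z_s,\zeta\rangle-|\zeta|^2)$ plus a term free of $y$. Therefore
$$\tfrac{\mathrm d}{\mathrm ds}m_s(A_s)=-s^{-2}\,\mathrm{Cov}_{\varrho_{s,A_s}}\big(\zeta,\ \langle z_s,\zeta\rangle-|\zeta|^2\big).$$
By Hölder's inequality, its norm is at most $4s^{-2}\varrho_{s,A_s}(|\zeta|^3)$. It follows that
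$$\Gamma(u,s)\le16\,\mathbb E|\xi|^6\,u^{-4}(s-u)^2\qquad(0<u<s).\tag{15}$$

## B Optimal Dynamics

### B.1 Decomposition (Proof of Theorem 1)

By (1),
$$\mathrm{KL}(\varrho_{u,A}\|\varrho_{v,B})=\langle uA-vB,m_u(A)\rangle+\tfrac{v^2-u^2}2\varrho_{u,A}(|y|^2)-\psi_u(A)+\psi_v(B).$$
Take expectations using (12) and (13). For any coupling, and for $u,v$ in either order,
$$\mathbb E\,\mathrm{KL}(\varrho_{u,A}\|\varrho_{v,B})=v^2M_2-v\,\mathbb E\langle B,m_u(A)\rangle+I(u)-I(v).\tag{16}$$
Now write $B=B_u+\int_u^vm_s(B_s)\,\mathrm ds$. If $u>0$, applying (16) to the pair $(A,B_u)$ at equal times gives
$$\mathbb E\langle B_u,m_u(A)\rangle=uM_2-\tfrac1u\mathbb E\,\mathrm{KL}(\varrho_{u,A}\|\varrho_{u,B_u}).$$
If $u=0$, the left side is zero, because $m_0$ is constant and $B_0$ is centred. Next, by (12),
$$\mathbb E\langle m_s(B_s),m_u(A)\rangle=M_2-\tfrac12\Big(\mathcal E(s)+\mathcal E(u)+\mathbb E|m_s(B_s)-m_u(A)|^2\Big).$$
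Substitute both expressions into (16), and use $I(v)-I(u)=\int_u^vs\,\mathcal E(s)\,\mathrm ds$. The terms in $M_2$ cancel, leaving (8). ∎

**Remark B.1.** For the OU time-reversal, $vB=uA+(v^2-u^2)Y$ plus independent centred noise. Then (16) equals $(v^2-u^2)\mathcal E(u)-(I(v)-I(u))$. This is at least $I(v)-I(u)$, since $\mathcal E$ is non-increasing.

### B.2 Least Dissipation (Proof of Theorem 2)

The constant in (15) depends on the dimension. The following estimate does not.

**Lemma B.1.** *Along the flow, $n\ge2$ equal steps from $b>0$ to $2b$ dissipate at most $38\,b^2\mathcal E(b/2)/n$.*

*Proof.* For the flow coupling, the computation in B.1 also holds with the two times exchanged and the integrals oriented. For $0<u<v$, it gives
$$0\le\mathbb E\,\mathrm{KL}(\varrho_{v,A_v}\|\varrho_{u,A_u})=\int_u^v\Big[(s-u)\mathcal E(s)+\frac u2\big(\mathcal E(s)-\mathcal E(v)-\Gamma(v,s)\big)\Big]\mathrm ds .$$
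Since $\mathcal E(s)\le\mathcal E(u)$, we obtain
$$\int_u^v\Gamma(v,s)\,\mathrm ds\le(v-u)\,\omega(u,v),\qquad \omega(u,v):=\frac vu\mathcal E(u)-\mathcal E(v).\tag{17}$$
The function $\omega$ is increasing in its second argument.

Let $[u,u+\Delta]$ be one of the $n$ steps, so that $\Delta=b/n$ and $u-\Delta\ge b/2$. For $s$ in this step, average the inequality $\Gamma(u,s)\le2\Gamma(u,x)+2\Gamma(s,x)$ over $x\in[u-\Delta,u]$. Applying (17) on $[u-\Delta,u]$ and on $[u-\Delta,s]$ gives
$$\Gamma(u,s)\le6\,\omega(u-\Delta,u+\Delta)\le6\Big[\frac4n\mathcal E(b/2)+\mathcal E(u-\Delta)-\mathcal E(u+\Delta)\Big].$$
The brackets sum over the steps to at most $6\mathcal E(b/2)$. The third terms of (8) therefore sum to at most $36b\Delta\,\mathcal E(b/2)$, and the second terms vanish. Finally,
$$F(u,u+\Delta)\le\tfrac12\Delta^2\mathcal E(b)+b\Delta\big(\mathcal E(u)-\mathcal E(u+\Delta)\big),$$
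which sums to at most $\frac32b^2\mathcal E(b)/n$. ∎

**Part (i).** Because $\mathcal E$ is non-increasing,
$$F(u,v)\ge\int_u^v(v-s)\mathcal E(s)\,\mathrm ds\ge\int_u^v\sqrt{\mathcal E(s)}\int_s^v\sqrt{\mathcal E(x)}\,\mathrm dx\,\mathrm ds=\frac12\Big(\int_u^v\sqrt{\mathcal E}\Big)^2 .$$
Theorem 1 and the Cauchy–Schwarz inequality give the lower bound.

For the upper bound, put $j_\ast=\lfloor(K-2)/4\rfloor$, $b_j=2^{-j}R$ and $\beta_j=b_j\sqrt{\mathcal E(b_j/2)}$. Since $\beta_j\le4\int_{b_j/4}^{b_j/2}\sqrt{\mathcal E}$, we have $\sum_j\beta_j\le4\mathcal L$. Take one step from $0$ to $b_{j_\ast}$. For $1\le j\le j_\ast$, cross $[b_j,2b_j]$ in $n_j=2+\lfloor K\beta_j/(8\mathcal L)\rfloor$ equal steps. This uses at most $1+2j_\ast+K/2\le K$ steps.

By (16), the first step costs $b_{j_\ast}^2\mathcal E(0)-I(b_{j_\ast})\lesssim2^{-K/2}R^2\mathcal E(0)$. By Lemma B.1, the others cost at most $\sum_j38\beta_j^2/n_j\lesssim\mathcal L^2/K$.

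**Part (ii).** Fix $\epsilon\in(0,R)$. On $[\epsilon,R]$, the function $g$ is continuous and positive. For steps in this interval, uniformly as $\Delta\to0$,
$$F(u,v)=\int_u^v(v-s)\Big(\mathcal E(s)-\frac v2\mathcal E'(s)\Big)\mathrm ds=\frac{1+o(1)}2\Big(\int_u^v\sqrt g\Big)^2 .\tag{18}$$

Consider schedules and dynamics with $\mathcal D=O(1/K)$; by (i), no others matter. Since $F(u,v)\ge\mathcal E(R)\Delta^2/2$, their mesh tends to zero. Also, $F(u,v)\ge F(\max(u,\epsilon),v)$ when $v>\epsilon$. Apply (18) and Cauchy–Schwarz, and then let $\epsilon\to0$, to get
$$\liminf_{K\to\infty}K\sum_kF(r_{k-1},r_k)\ge\tfrac12\Lambda^2 .\tag{19}$$
With Theorem 1, this is the lower bound. With (i), it also shows that $\Lambda$ is finite.

For the upper bound, fix $\vartheta\in(0,1)$. Spend at most $\lfloor\vartheta K\rfloor$ steps on $[0,\epsilon]$, using the schedule from (i). Divide $[\epsilon,R]$ into $K-\lfloor\vartheta K\rfloor$ steps with equal increments of $\int\sqrt g$. These have length $O(1/K)$, so by (15) their third terms in (8) sum to $O(K^{-2})$. By (18),
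$$\limsup_{K\to\infty}K\mathcal D_K^{\rm flow}\le\frac{c}{\vartheta}\Big(\int_0^\epsilon\sqrt{\mathcal E}\Big)^2+\frac{\Lambda^2}{2(1-\vartheta)}$$
for a universal constant $c$. Let $\epsilon\to0$ and then $\vartheta\to0$.

**Part (iii).** By (19), the excess $X=\mathcal D-\sum_kF(r_{k-1},r_k)\ge0$ is $o(1/K)$. Put $\eta_j=|A_{r_j}-\Phi_{r_{j+1}\to r_j}(A_{r_{j+1}})|$. The quantity $\mathrm{KL}(\varrho_{r,a}\|\varrho_{r,b})$ is a Bregman divergence of $\psi_r$, so (7) bounds it below by $\frac{r^2}{2(r^2+L_\pi)}|a-b|^2$. The middle terms of (8) therefore give
$$\sum_{j:\,r_j\ge\epsilon}\mathbb E\eta_j^2\le2(1+L_\pi/\epsilon^2)X .$$
The backward maps are 1-Lipschitz, so $|A_{r_k}-\Phi_{R\to r_k}(A_R)|\le\sum_{j\ge k}\eta_j$. For $r_k\ge\epsilon$, the mean square of this sum is at most $2(1+L_\pi/\epsilon^2)KX$, which tends to zero. ∎

## C Complexity Analysis

### C.1 Rényi Divergence (Proof of Theorem 3)

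The use of Jacobians here is in the spirit of transport proofs of convexity inequalities [20].

**Step 1: an exact expression.** Put
$$w=\sqrt{2v^2-u^2}\ge v,\qquad G(b)=\frac{2vb-u\Phi_{v\to u}(b)}w .$$
By (1),
$$D_2(\varrho_{v,A_v}\|\varrho_{u,A_u})=\psi_w(G(A_v))-2\psi_v(A_v)+\psi_u(A_u).$$
Expanding the squares shows that
$$\tfrac12\big(|G(A_v)|^2-2|A_v|^2+|A_u|^2\big)=\frac{|uA_v-vA_u|^2}{w^2}=:Q .$$
Since $\Phi_{v\to u}$ is 1-Lipschitz and $u<2v$, the map $G$ is an orientation-preserving diffeomorphism of $\mathbb R^d$. Hence
$$\Xi=\frac{p_w(G(A_v))\det\nabla G(A_v)}{p_v(A_v)}\qquad\text{satisfies}\qquad\mathbb E\,\Xi=1 .$$
For $s\in[u,v]$, define
$$f(s)=-\log\det P_s-\log\det\frac{2v\mathbf I-uP_s}w .$$
Using (2), we obtain
$$D_2=\log\Xi+f(u)+Q+\big[\log p_u(A_u)+\log\det P_u-\log p_v(A_v)\big].\tag{20}$$
The bracket vanishes by (14). Moreover, $\log\Xi\le\Xi-1$, and the right side has mean zero. It remains to bound $f(u)$ and $Q$.

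**Step 2: the determinants.** Write $C_s$ for $C_s(A_s)$. By (14),
$$-f'(s)=\frac1s\operatorname{tr}\Big(C_s\big[\mathbf I-uP_s(2v\mathbf I-uP_s)^{-1}\big]\Big)=\frac2s\operatorname{tr}\Big(C_s(v\mathbf I-uP_s)(2v\mathbf I-uP_s)^{-1}\Big).$$
We have $v\mathbf I-uP_s=\Delta\mathbf I+u(\mathbf I-P_s)$ and $\|(2v\mathbf I-uP_s)^{-1}\|\le1/v$. Since $C_s\succeq0$ and $\Delta/v\le\delta$,
$$-f'(s)\le\frac2s\Big(\delta\operatorname{tr}C_s+\|C_s\|_F\,\|\mathbf I-P_s\|_F\Big).$$
By (14) again, $\|\mathbf I-P_s\|_F\le H(s):=\int_s^v\|C_x\|_F\,\mathrm dx/x$. The second term therefore integrates to at most $H(u)^2$, and Cauchy–Schwarz gives $H(u)^2\le\delta\int_u^v\|C_s\|_F^2\,\mathrm ds/s$.

Since $(2v-u)^2=w^2+2\Delta^2$, we have $f(v)=-\frac d2\log(1+\alpha)$, where $\alpha=2\Delta^2/w^2\le2\delta^2$. Thus
$$f(u)\le-\frac d2\log(1+\alpha)+\delta\int_u^v\big(2\operatorname{tr}C_s+\|C_s\|_F^2\big)\frac{\mathrm ds}s .\tag{21}$$

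**Step 3: the quadratic term.** By (4), $\frac{\mathrm d}{\mathrm ds}(A_s/s)=-z_s(A_s)/s^2$. Hence
$$vA_u-uA_v=uv\int_u^vz_s(A_s)\,s^{-2}\,\mathrm ds .$$
By (12), this has $L^2$ norm at most $\Delta\sqrt d$, so $\mathbb EQ\le d\alpha/2$. Combining this with (20), (21) and
$$\tfrac d2\big(\alpha-\log(1+\alpha)\big)\le\tfrac14d\alpha^2\le d\delta^4$$
proves (9).

**Step 4: summation.** By (6), $\int_{r_0}^R\mathbb E\operatorname{tr}C_s\,\mathrm ds/s=J\le I(R)$. Integration by parts gives
$$\int_{r_0}^R\mathbb E\|C_s\|_F^2\,\frac{\mathrm ds}s=J+\tfrac12r_0^2\mathcal E(r_0)-\tfrac12R^2\mathcal E(R)\le I(R),$$
because $\frac12r_0^2\mathcal E(r_0)\le I(r_0)$. Summing (9) with $\delta=\ell/K$ gives (10). ∎

### C.2 Rounds and Particles (Proof of Theorem 4)

**Lemma C.1.** *If $\mathcal R\ge S\ge0$ and $\mathcal V_N\le\varepsilon^2\le1$, then $N\ge S/\varepsilon^2$ and $N\,\mathbb EK\ge S^2/(2\varepsilon^2)$.*

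*Proof.* The function $\phi(x)=\log(1+(e^x-1)/N)$ is convex and increasing, with $\phi(0)=0$ and $\phi'(0)=1/N$. So (5) gives $\mathcal V_N\ge S/N$, which is the first claim.

For the second, we may assume that $\bar K=\mathbb EK$ is finite. Jensen's inequality for the measure $\mathbb E\sum_{k\le K}$, whose mass is $\bar K\ge1$, gives $\varepsilon^2\ge\bar K\phi(S/\bar K)$. Now use $e^x-1\ge x^2$ for $x\ge0$, and $e^x-1\le2x$ for $0\le x\le1$:
$$(S/\bar K)^2\le e^{S/\bar K}-1\le N\big(e^{\varepsilon^2/\bar K}-1\big)\le2N\varepsilon^2/\bar K .\qquad∎$$

**Part (i).** For $K\ge K_\ast$, (10) gives $\mathcal R\le4K_\ast^2/K$. Both claims about the geometric schedule follow.

For the adaptive schedule, start with the interval $[r_0,R]$. Split an interval at its geometric mean whenever the step across it has $D_2>\log2$, and repeat. The flow trajectory is a function of $A_{r_0}$, so the resulting points are stopping times.

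The intervals at depth $n$ belong to the geometric schedule with $2^n$ steps, so at most $2^n$ of them are split. If $2^n\ge K_\ast$, Markov's inequality bounds the expected number split by $4K_\ast^22^{-n}/\log2$. Summing over $n$ gives
$$\mathbb EK\le1+2K_\ast+8K_\ast/\log2\le15K_\ast .$$
In particular, the procedure terminates almost surely. Every final step has $D_2\le\log2$, so (5) gives $\mathcal V_N\le\mathbb EK/N$.

**Part (ii).** Realise the trajectory as $rA_r=r^2Y+\tilde W_{r^2}$. Then $\varrho_{r,A_r}$ is the conditional law of $Y$ given the trajectory up to time $r$. By optional stopping, the same holds at stopping times bounded by $R$. Set $r_k=R$ for $k\ge K$. We obtain
$$\mathbb E\,\mathrm{KL}(\rho_k\|\rho_{k-1})=\mathbb E\log\frac{\mathrm d\rho_k}{\mathrm d\rho_{k-1}}(Y)=\mathbb E\,\mathrm{KL}(\rho_k\|\pi)-\mathbb E\,\mathrm{KL}(\rho_{k-1}\|\pi).$$
Both terms on the right are at most $I(R)$ by convexity. Sum over $k$ and apply Fatou's lemma to get $\mathcal R\ge\sum_k\mathbb E\,\mathrm{KL}(\rho_k\|\rho_{k-1})\ge J$.

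If every step has ESS at least $1/2$, then $\mathcal R\le\mathbb EK\log2$. The last claim is Lemma C.1.

**Part (iii).** Let $h=\log(\mathrm d\rho_{k-1}/\mathrm d\pi)$ and $S_k=\mathbb E\,\mathrm{KL}(\rho_k\|\rho_{k-1})$, which is finite by (16). Then
$$\mathbb E[\rho_k(h)-\rho_{k-1}(h)]=I(r_k)-I(r_{k-1})-S_k .$$
For $\vartheta>0$, the Donsker–Varadhan inequality gives
$$\vartheta\big(\rho_k(h)-\rho_{k-1}(h)\big)\le\mathrm{KL}(\rho_k\|\rho_{k-1})+\log\rho_{k-1}\big(e^{\vartheta(h-\rho_{k-1}(h))}\big).$$
Up to a term free of $y$, we have $h=-|\zeta|^2/2$ with $\zeta=A_{r_{k-1}}-r_{k-1}y$. By Appendix A, $\zeta$ is standard Gaussian. Jensen's inequality therefore bounds the mean of the last term by $\frac d2(\vartheta-\log(1+\vartheta))\le d\vartheta^2/4$.

With $S=\sum_kS_k$, summation gives $(1+\vartheta)S\ge\vartheta J-dK\vartheta^2/4$. Taking $\vartheta=2J/(dK)$ yields
$$\mathcal R\ge S\ge\frac{J^2}{dK+2J}.$$
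Thus either $\mathcal R\ge J^2/(2dK)$ or $\mathcal R\ge J/4$. If $\mathcal R\le K$, these give $K\ge J/\sqrt{2d}$ or $K\ge J/4$. If $\mathcal V_N\le\varepsilon^2$, Lemma C.1 gives $NK\ge J^2/(2d\varepsilon^2)$ or $NK\ge J^2/(32\varepsilon^2)$. ∎

## D Noise and Discretisation

### D.1 Small Noise (Proof of Proposition 1)

We use the time-reversal theorem of [21]. For a diffusion with noise $\sqrt{2\kappa}\,\mathrm dW$, square-integrable drift $b$ and marginals $p$ of finite entropy and second moment, it gives the reversed drift $-b+2\kappa\nabla\log p$. The hypotheses hold by (12) and (13). In the time $\tau=\log(v/s)$, the reversal of (3) is
$$\mathrm dA=-\big[(1-\kappa)s\,m_s(A)+\kappa A\big]\mathrm d\tau+\sqrt{2\kappa}\,\mathrm d\bar W,$$
with $\bar W$ independent of $A_v$.

Condition on $\bar W$. As in Appendix A, $A_s$ is a smooth 1-Lipschitz function of $A_v$. Its Jacobian $P_s$ solves the differential equation in (14) with $C_s$ replaced by $\tilde C_s=(1-\kappa)C_s+\kappa\mathbf I\succeq0$. Identity (20) and $\mathbb E\,\Xi=1$ therefore still hold. Three estimates change.

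1. By (6) and (13), the bracket in (20) has mean
$$I(v)-I(u)-\int_u^v\mathbb E\operatorname{tr}\tilde C_s\,\frac{\mathrm ds}s=\kappa\int_u^v\big(s^2\mathcal E(s)-d\big)\frac{\mathrm ds}s\le0 .$$

2. Inequality (21) holds with $\tilde C_s$. By convexity, this adds at most $3\kappa d\delta^2$ to its right side.

3. We have $\mathrm d(A/s)=s^{-1}\big((1-\kappa)z_s\,\mathrm d\tau+\sqrt{2\kappa}\,\mathrm d\bar W\big)$. So the $L^2$ norm of $vA_u-uA_v$ is at most $\Delta\sqrt d+v\sqrt{2\kappa\delta d}$. This adds at most $2\kappa d\delta+3d\sqrt\kappa\,\delta^{3/2}$ to the bound on $\mathbb EQ$.

Since $\delta=\ell/K\le1$, the right side of (9) increases by at most $d\delta(5\kappa+3\sqrt{\kappa\delta})$. Summing over the $K$ steps proves the claim. ∎

### D.2 Cost of Noise (Proof of Proposition 2)

Given the past, the function $b\mapsto\mathrm{KL}(\rho_{k-1}\|\varrho_{r_k,b})$ is non-negative, and its Hessian is $C_{r_k}(b)$. Bound it below by its tangent at $b_k$ plus the quadratic supplied by (7). Evaluate at $b_k+s_k\xi_k$ and average over $\xi_k$. The constant term is non-negative, the linear term vanishes, and the quadratic term gives the claim. ∎

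### D.3 Discretised Flow (Proof of Proposition 3)

We use a telescoping argument of the kind familiar from discretised gradient flows [22]. Consider step $k$, from $u$ to $v$, and mark quantities at its end with a prime. Put
$$q=u/v=e^{-\delta},\qquad h=1-q,\qquad \eta=(h/q)\,\epsilon_k,\qquad x=v(m'-m).$$
Then (11) reads $A'=z+vm+\eta$, so $z'=z+\eta-x$.

By (1), the symmetrised divergence of the step is
$$S_k=\langle vA'-uA,\,m'-m\rangle-\frac{v^2-u^2}2\Big(|m'|^2+\frac{T'}{v^2}-|m|^2-\frac T{u^2}\Big).$$
Substituting $vA'-uA=(v-u)z+v\eta+(v^2-u^2)m$ gives
$$S_k=\langle hz+\eta,x\rangle-\frac{1-q^2}2|x|^2+\frac{1-q^2}2\big(q^{-2}T-T'\big).$$
Since $2\langle z,x\rangle=|z|^2+|x|^2-|z'-\eta|^2$, this becomes
$$S_k=\frac h2\big(|z|^2-|z'-\eta|^2\big)+\Big(\langle\eta,x\rangle-\frac{hq}2|x|^2\Big)+\frac{1-q^2}2(T-T')+2T\sinh^2\delta .$$

The second bracket is at most $|\eta|^2/(2hq)$. Also, $|z'-\eta|^2\ge(1-h^2)|z'|^2-h^{-2}|\eta|^2$. With $U_k=\frac h2|z_k|^2+\frac{1-q^2}2T_k\ge0$, we obtain
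$$S_k\le U_k-(1-h^2)U_{k+1}+2T_k\sinh^2\delta+hq^{-3}|\epsilon_k|^2 .$$
Multiply by $(1-h^2)^k$ and sum, so that the terms in $U$ telescope.

The condition $K\ge\ell^2$ gives $K\delta^2\le1$, and in particular $\delta\le1$. Hence $h\le\delta$ and $h^2\le1/2$, so $(1-h^2)^K\ge e^{-2Kh^2}\ge e^{-2}$. Since every $S_k$ is non-negative,
$$e^{-2}\sum_kS_k\le\delta\big(\tfrac12|z_0|^2+T_0\big)+2\sinh^2\!\delta\,\sum_kT_k+e^3\delta\sum_k|\epsilon_k|^2 .\qquad∎$$
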